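# Gap-dependent reinforcement learning robust to unknown corruptions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning when an adaptive adversary corrupts rewards and transitions by a total amount $C$ that the learner does not know. Wei, Dann and Zimmert (2022) asked whether the logarithmic regret governed by state-action gaps can be kept while paying only additively for $C$. Earlier algorithms multiply the gap term by $C$, use the gap between entire policies, leave transitions uncorrupted, or need to know the corruption level.

We answer the question affirmatively with a polynomial-time algorithm. With $S$ states, $A$ actions and $T$ episodes, its regret is $\widetilde O(\min\{\mathsf G,\sqrt{SAT}\}+S^2A+SA\cdot C)$ with high probability, up to logarithms and powers of the episode length. Here $\mathsf G$ is the fine-grained gap complexity of Xu, Ma and Du, which is at most the quantity in the question and can be smaller by a factor of order $S$. For $d$-dimensional linear MDPs, the same method gives $\widetilde O(\min\{d^3/\Delta_{\min},\sqrt{d^3T}\}+dC)$. The algorithm builds on the multi-layer race of Lykouris, Mirrokni and Paes Leme, with a separate subsampling rate for each accuracy within a layer.

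## 1 Introduction

In episodic reinforcement learning, an agent repeatedly walks through an unknown Markov decision process (MDP) and sees only the consequences of its own actions. Its regret grows as $\sqrt T$ in the worst case. When each wrong action is noticeably worse than the best action at the same state, logarithmic regret is possible. Such an agent must nearly abandon the wrong actions after few trials, so a few falsified episodes can make it abandon the right one.

This paper asks whether logarithmic regret is compatible with paying a fixed price for each falsified episode. Two examples show why transitions matter and why the amount of corruption should be treated as unknown.

**Bot sessions.** A platform guides visitors through a sequence of pages. Bots falsify both purchases and movement between pages. They can supply most of the data about a page that real visitors seldom reach.

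**Faulty records.** A multi-stage maintenance procedure is tuned from logs. While a sensor is broken, the logs show the wrong outcome for each intervention. Nobody knows how long the fault lasted.

In both cases some states are rare. A useful guarantee should depend on how hard each decision is, and should not collapse because one easy decision is seldom faced.

### 1.1 Our contribution

**The problem.** Let $\Delta(z)$ be the suboptimality gap of a state-action pair $z$, and let $\Delta_{\min}$ be the smallest positive gap. Let $Z_{\rm opt}$ be the set of optimal pairs, and let $Z_{\rm mul}\subseteq Z_{\rm opt}$ contain those whose state has several optimal actions. Up to powers of the episode length, the gap complexities of Simchowitz and Jamieson [SJ19] and of Xu, Ma and Du [XMD21] are, respectively,
$$\mathsf G_{\rm SJ}=\sum_{z:\Delta(z)>0}\frac1{\Delta(z)}+\frac{|Z_{\rm opt}|}{\Delta_{\min}},\qquad \mathsf G=\sum_{z:\Delta(z)>0}\frac1{\Delta(z)}+\frac{|Z_{\rm mul}|}{\Delta_{\min}}.$$
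Wei, Dann and Zimmert [WDZ22, Section 1] left open whether regret $\min\{\mathsf G_{\rm SJ},\sqrt T\}+C$ is achievable for unknown $C$.

**Our results.** Theorem 2 shows that it is, even with $\mathsf G$ in place of $\mathsf G_{\rm SJ}$. With high probability, our algorithm has regret
$$\widetilde O\Big(\min\{\mathsf G,\sqrt{SAT}\}+S^2A+SA\cdot C\Big).$$
It needs neither $C$ nor the gaps. It allows ties between actions and adversarial initial states.

The table compares the bounds, suppressing logarithms and polynomial dependence on the size of the MDP. The *policy gap* $\Delta_{\rm pol}$ is the difference in value between the best and second-best policies.

| Work | Regret | Restriction |
|---|---|---|
| [LSSS21] | $(1+C)\min\{\mathsf G_{\rm SJ},\sqrt T\}+C^2$ | |
| [CDJ21] | $\min\{1/\Delta_{\rm pol},\sqrt T\}+C^2$ | inefficient |
| [WDZ22] | $\min\{1/\Delta_{\rm pol},\sqrt T\}+C$ | |
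| [JHL21] | $\min\{\mathsf G_{\rm SJ},\sqrt T\}+C$ | transitions uncorrupted |
| [JLR+23] | $\min\{\mathsf G_{\rm SJ},\sqrt T\}+C$ | transition corruption known |
| Theorem 2 | $\min\{\mathsf G,\sqrt T\}+C$ | |

The improvement is polynomial in $T$ already with three states. Let the initial state lead, under either action, to $x$ with probability $T^{-1/2}$ and to $y$ otherwise. At each state, let one action pay $1/2$ and the other $0$. Then $\mathsf G=6$ but $\Delta_{\rm pol}=T^{-1/2}/2$. For $C=T^{1/4}$, the first three rows give $T^{1/2}$ and Theorem 2 gives $T^{1/4}$.

Theorem 3 extends the result to linear MDPs. To our knowledge, it is the first logarithmic bound for that setting that is additive in an unknown $C$.

**Our techniques.** We start from the bandit algorithm of Lykouris, Mirrokni and Paes Leme [LMP18]. It runs layers of an elimination algorithm, selects layer $\ell$ with probability $2^{-\ell}$, and lets slower layers eliminate actions in faster ones. The layer with $2^\ell\approx C$ sees almost no corruption. However, it takes about $C/\varepsilon^2$ rounds to detect a gap $\varepsilon$, and the faster layers can lose $C/\varepsilon$ meanwhile.

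An estimate of accuracy $\varepsilon$ uses about $1/\varepsilon^2$ samples, so it can absorb corruption $1/\varepsilon$. We therefore let layer $\ell$ collect those samples at rate $2^{-\ell}/\varepsilon$. The wait falls to $C/\varepsilon$ and the loss to $C$.

In an MDP, the appropriate rate cannot be read off the current confidence interval. A width of $\varepsilon$ may come from a nearby pair known to accuracy $\varepsilon$, which calls for rate $2^{-\ell}/\varepsilon$. It may also come from an $\varepsilon$ chance of reaching an unexplored pair, which calls for rate $2^{-\ell}$. We therefore propagate a *vector* of widths, with one coordinate for each kind of missing data. Each coordinate is subsampled at its own rate. It directs the agent only while it accounts for a noticeable share of the total width. This lets us charge all regret to samples that were needed.

### 1.2 Related work

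The corruption model, subsampled layers and global eliminations come from [LMP18]. For bandits, additive dependence on $C$ was obtained by Gupta, Koren and Talwar [GKT19], who sample arms according to estimated gaps, and by Zimmert and Seldin [ZS21].

The closest algorithm to ours is that of Lykouris, Simchowitz, Slivkins and Sun [LSSS21], who brought the layers to MDPs. We take from them nested action sets at each state and random changes of layer within an episode. Wei et al. [WDZ22] also subsample base learners, allowing each to see corruption of order $\sqrt T$ in their worst-case algorithm. Their logarithmic refinement uses the policy gap. Best-of-both-worlds methods [JHL21, JLR+23, LTY26] handle fully adversarial rewards, which we do not. Their gap-dependent bounds require fixed transitions or a known bound on transition corruption.

For linear and general function classes, [HZZG22, YXGZ23] obtain additive bounds for known $C$ by giving uncertain samples less weight. Our rates are a subsampling analogue of those weights. For unknown $C$, the gap-dependent bound of [ZZG21] for linear contextual bandits is multiplied by $C^2$.

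We also use ideas from uncorrupted learning. Playing the widest active action and bootstrapping through decided states are due to [XMD21]; see [ZZX25] for a reexamination of their analysis. Grouping samples by uncertainty goes back to [Aue02]. Allowing a factor $1+1/H$ per step is standard [AOM17]. Our linear layers follow least-squares value iteration [JYWJ20], whose logarithmic bound is due to [HZG21].

## 2 Model

**Corrupted episodic MDPs.** The state space is a disjoint union $\mathcal S=\mathcal S_1\cup\dots\cup\mathcal S_H$. It has size $S$, except in Section 5, where it may be infinite. The action set $\mathcal A$ has size $A$. A pair $z=(s,a)$ with $s\in\mathcal S_h$ has mean reward $r(z)\in[0,1/H]$ and next-state distribution $P_z$ on $\mathcal S_{h+1}$. The set $\mathcal S_{H+1}$ consists of one terminal state, at which all our functions vanish. We call this unknown MDP *nominal*, and write $P_zf=\mathbb E_{s'\sim P_z}f(s')$.

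Let $V^\pi,V^\star,Q^\star$ be its value functions, which lie in $[0,1]$. Define $\Delta(s,a)=V^\star(s)-Q^\star(s,a)$. We assume that some gap is positive, since otherwise the regret is zero, and let $\Delta_{\min}$ be the infimum of the positive gaps.

Each episode $t=1,\dots,T$, where $T\ge2$, proceeds as follows.

1. Knowing the past, the adversary chooses an initial state $s_1^t$ and a number $c_t\in[0,1]$. The learner does not see $c_t$.
2. The learner draws a deterministic Markov policy $\pi_t$ using fresh randomness.
3. At each step $h$, the learner plays $z_h=(s_h,\pi_t(s_h))$. The adversary, now seeing the learner's randomness too, chooses a law for $(r_h,s_{h+1})\in[0,1/H]\times\mathcal S_{h+1}$. Its mean reward must be within $c_t$ of $r(z_h)$, and its state marginal within total variation distance $c_t$ of $P_{z_h}$. The learner observes a draw from this law.

The instance is *$C$-corrupted* if $\sum_tc_t\le C$ almost surely. We may assume $C\le T$. Taking $c_t\in\{0,1\}$ counts corrupted episodes, as in [LSSS21]. An instance with corruption $C$ in the sense of [WDZ22] is $2C$-corrupted in ours.

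**Regret.** As in those papers, we measure regret in the nominal MDP:
$$\mathrm{Reg}=\sum_{t=1}^T\big(V^\star(s_1^t)-V^{\pi_t}(s_1^t)\big).$$
We use the standard identity $V^\star(s_1)-V^\pi(s_1)=\mathbb E^\pi\sum_h\Delta(z_h)$.

Throughout, $\gamma=1+1/H$, and $|u|$ is the sum of the coordinates of a nonnegative vector $u$. The notation $\widetilde O$ hides polynomials in $H$ and $\log(SAT/\delta)$, where $\delta\in(0,1)$ is the failure probability. For linear MDPs, the logarithm is $\log(dT/\delta)$.

## 3 The upper bound: Multi-rate Elimination Race

We first describe the race and what it requires of a layer. We then construct layers for tabular MDPs.

### 3.1 Subsampling at several rates

**Layers and tasks.** There are $m=\lceil\log_2T\rceil+1$ layers, numbered $0,\dots,m-1$. Layer $\ell$ is *safe* if $2^\ell\ge C$, and $\ell^\star$ is the first safe layer. These two notions appear only in the analysis.

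Each layer has $J$ *tasks*, which are the kinds of data it collects. Task $j$ has a *tolerance* $\theta_j\ge1$ and a *cap* $\bar u_j$. Its rate in layer $\ell$ is
$$p_{\ell,j}=\frac{\min\{1,\theta_j2^{-\ell}\}}{2HJm}.$$
The rates sum to at most $1/(2H)$.

**Reports.** Before each episode, layer $\ell$ reports the following for every state $s$:

- a nonempty active set $\mathcal A^\ell(s)\subseteq\mathcal A^{\ell+1}(s)$, where $\mathcal A^m(s)=\mathcal A$;
- an action $\pi^\ell(s)\in\mathcal A^\ell(s)$;
- for each task $j$, a *credit* $b_j^\ell(s)\in[0,1]$ and a *demand* $u_j^\ell(s)\in[0,\bar u_j]$.

The credit measures the worth to task $j$ of one sample at $s$. The demand estimates how much credit the task can collect from $s$ onward. The report is *sound* if, for all $s$ and $j$, with $z=(s,\pi^\ell(s))$:

- **(S1)** $\Delta(s,a)\le4|u^\ell(s)|$ for every $a\in\mathcal A^\ell(s)$.
- **(S2)** Either $u^\ell_j(s)=0$ or $u^\ell_j(s)\ge|u^\ell(s)|/(2HJ)$.
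- **(S3)** $u^\ell_j(s)\le\gamma^5\big(b^\ell_j(s)+P_zu^\ell_j\big)$.

**Algorithm 1 (Multi-rate Elimination Race).** In each episode $t$:

1. Compute the reports for $\ell=m-1,\dots,0$.
2. Independently for each step $h$, draw the ticket $(\ell,j)$ with probability $p_{\ell,j}$, and no ticket with the remaining probability. Let $X_h$ be the latest ticket among steps $1,\dots,h$, if there is one.
3. For $s\in\mathcal S_h$, set $\pi_t(s)=\pi^\ell(s)$ if $X_h=(\ell,j)$ and $u_j^\ell(s)>0$. Otherwise set $\pi_t(s)=\pi^0(s)$. Run $\pi_t$.
4. If the last ticket is $(\ell,j)$, drawn at step $h_0$, then $(\ell,j)$ *owns* the episode. For every $h\ge h_0$ with $u_j^\ell(s_h)>0$ and $b_j^\ell(s_h)>0$, the owner records a sample for $z_h$ and earns credit $b_j^\ell(s_h)$. Nothing else is recorded.

Let $\Phi_{\ell,j}$ be the total credit earned by $(\ell,j)$. Let $\Gamma_{\ell,j}$ be the sum of $c_t$ over the episodes it owns. Fix a confidence parameter $L\ge1$.

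**Lemma 1.** *With probability at least $1-mJe^{-L}$, every safe layer $\ell$ and task $j$ satisfy $\Gamma_{\ell,j}\le\theta_j+L$.*

For $\eta>0$, let $\mathcal J_\eta=\{j:8HJ\bar u_j\ge\eta\}$.

**Theorem 1.** *With probability at least $1-2mJe^{-L}$, the following holds. If all reports of safe layers are sound, then for every $\eta>0$,*
$$\mathrm{Reg}\le\mathrm{poly}(H,J,m,L)\Bigg[\sum_{\ell\ge\ell^\star}\sum_{j\in\mathcal J_\eta}(\Phi_{\ell,j}+\theta_j)+(C+1)\sum_j\Big(1+\frac{\Phi_{\ell^\star,j}}{\theta_j}\Big)\Bigg]+2H\eta T\,\mathbf 1[\eta>\Delta_{\min}].$$

*Proof sketch.* When a safe task chooses the action, its gap is bounded by the task's demand, and hence by credit that the task expects to earn. Every other action is active in layer $\ell^\star$. Its gap is bounded by credit that $\ell^\star$ would have earned had its ticket been drawn at that step. This second charge is inflated by $1/p_{\ell^\star,j}$, which is roughly $1+C/\theta_j$. Appendix A proves the lemma and the theorem. ∎

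Thus corruption enters additively whenever each task's total credit is at most proportional to its tolerance.

### 3.2 Global eliminations and pruning

Our tabular and linear layers share two operations. We omit the superscript $\ell$ when the layer is clear.

**Elimination.** Given estimates $\widehat Q$ and widths $\mathrm{wd}\ge0$, set
$$\mathcal A^\ell(s)=\Big\{a\in\mathcal A^{\ell+1}(s):\ \widehat Q(s,a)+\mathrm{wd}(s,a)\ge\max_{a'\in\mathcal A^{\ell+1}(s)}\big(\widehat Q(s,a')-\mathrm{wd}(s,a')\big)\Big\}.$$
This set is recomputed in every episode and is never empty. Let $\pi^\ell(s)$ be an active action of largest width, with ties broken in a fixed order. Let $w(s)$ be its width. Let $\widehat V(s)$ be the largest estimate of an active action, clipped to $[0,1]$.

**Pruning.** For $U\in\mathbb R_+^J$, define
$$\mathrm{prune}(U)_j=\gamma^2U_j\cdot\mathbf 1\big[U_j\ge|U|/(2HJ)\big].$$

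**Lemma 2.** *(a) Suppose $\mathcal A^{\ell+1}(s)$ contains all optimal actions and $|\widehat Q-Q^\star|\le\mathrm{wd}$ at $s$. Then $\mathcal A^\ell(s)$ contains all optimal actions, $|\widehat V(s)-V^\star(s)|\le w(s)$, and every active action has gap at most $4w(s)$.*

*(b) The vector $u=\mathrm{prune}(U)$ satisfies (S2) and $|u|\ge\gamma|U|$.*

### 3.3 Tabular MDPs with unknown corruption

**Tasks.** Task $0$ learns a coarse transition model, used only to compute demands and credits. Task $k\in\{1,\dots,K\}$ improves value estimates from accuracy $\varepsilon_k$ to $\varepsilon_{k+1}$. Set
$$K=H\lceil\log_2T\rceil+1,\qquad J=K+1,\qquad L=\ln(5mJSA/\delta),$$
$$\varepsilon_k=\gamma^{-(k-1)/2},\qquad N_k=\lceil1600H^2L/\varepsilon_k^2\rceil,\qquad B=168H^3J,\qquad D=10BH(S+L).$$
The tolerances are $\theta_0=S$ and $\theta_k=1/\varepsilon_k$. The caps are $\bar u_0=21H$ and $\bar u_k=21\varepsilon_k$.

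**State of a layer.** Each pair $z$ has a level $k(z)$, initially $1$, and an estimate $\widehat Q(z)$, initially $0$. Its width is $\mathrm{wd}(z)=\varepsilon_{k(z)}$. It also has $n(z)$ recorded next states, initially none. Let
$$\mu(z)=\min\{1,D/(n(z)+1)\}.$$
Let $\widehat P_z$ be the empirical distribution of these next states if $\mu(z)<1$, and the zero measure otherwise.

**Computing the report.** Apply elimination at every state. Call $s$ *decided* if it has exactly one active action, and *undecided* otherwise. Going backward over the steps, with $z=(s,\pi^\ell(s))$, compute
$$F_j(s)=\gamma\widehat P_zu_j+\mu(z)\mathbf 1[j=0].$$
Call $s$ *ready* if it is undecided and $|F(s)|\le w(s)/\gamma$. At a ready state, the uncertainty downstream is small enough for fresh samples to improve $\widehat Q(z)$.

Write $\mathbf e_j$ for the $j$th unit vector.

- If $s$ is ready, set $U(s)=b(s)=w(s)\,\mathbf e_{k(z)}$.
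- Otherwise, set $U(s)=F(s)$ and $b(s)=\mu(z)\,\mathbf e_0$.

In both cases, $u(s)=\mathrm{prune}(U(s))$.

**Recording samples.** Task $0$ records the next state $s_{h+1}$. Task $k\ge1$ records the return
$$r_h+\dots+r_{h'-1}+\widehat V(s_{h'}),$$
where $h'>h$ is the first step whose state is undecided in this layer or terminal. Once $z$ has $N_k$ returns at level $k$, their average becomes $\widehat Q(z)$ and its level becomes $k+1$. Since $N_K>T$, no level exceeds $K$.

**Lemma 3.** *The demands always respect their caps. With probability at least $1-3mJSAe^{-L}$, every safe layer satisfies $|\widehat Q-Q^\star|\le\mathrm{wd}$ and reports soundly in every episode.*

**Lemma 4.** *On the event of Lemma 3, every safe layer satisfies $\Phi_{\ell,0}=\widetilde O(S^2A)$ and, for $k\ge1$,*
$$\Phi_{\ell,k}=\widetilde O\Big(\min\Big\{SA\,\theta_k,\ \ |Z_{\rm mul}|\,\theta_k+\sum_{z:\Delta(z)>0}\frac1{\Delta(z)}\Big\}\Big).$$

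These lemmas give the main result.

**Theorem 2.** *Algorithm 1 with these layers does not use $C$ and runs in polynomial time. On every $C$-corrupted instance, with probability at least $1-\delta$,*
$$\mathrm{Reg}=\widetilde O\Big(\min\{\mathsf G,\sqrt{SAT}\}+S^2A+SA\cdot C\Big).$$

*Proof sketch.* Lemma 4 gives $\Phi_{\ell^\star,j}/\theta_j=\widetilde O(SA)$, which is the coefficient of $C$ in Theorem 1. The choices $\eta=\Delta_{\min}$ and $\eta=\sqrt{SA/T}$ give the two terms in the minimum. Appendix B contains the full proofs of Lemmas 2–4 and the theorem. ∎

## 4 The lower bounds

The form of Theorem 2 is forced by known results. The sum of inverse gaps is necessary already for bandits [LR85], and the term $|Z_{\rm mul}|/\Delta_{\min}$ cannot be dropped in general [XMD21]. Regret $\Omega(C)$ follows by making two arms look alike for $C$ rounds [LMP18].

It is also necessary that the adversary commits to $c_t$ before the episode. Call an adversary *late* if it may choose $c_t$ after seeing $s_2$. The usual attack by an adversary who sees the action, as in [BLKS21], then applies.

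**Proposition 1.** *There are two MDPs with $H=2$, $S=3$, $A=2$ and $\Delta_{\min}=1/4$ with the following property. Suppose an algorithm has regret at most $R$ with probability at least $1/2$ on the first, without corruption. Then a late adversary with $C\le4R$ makes its regret on the second at least $T/4-R$, with probability at least $1/2$.*

The short proof is in Appendix C.

## 5 Extensions

**Linear MDPs.** Allow an arbitrary measurable state space, with known measurable features $\phi(z)\in\mathbb R^d$ of norm at most $1$. Following [JYWJ20], assume that at each step the function $z\mapsto r(z)$ has the form $\langle\phi(z),\xi\rangle$ with $\|\xi\|\le\sqrt d$. Assume the same for $z\mapsto P_zf$, for every measurable $f$ with values in $[0,1]$.

**Theorem 3.** *There are layers for which Algorithm 1 does not use $C$, runs in time polynomial in $d,A,H,T,\log(1/\delta)$, and on every $C$-corrupted linear MDP satisfies, with probability at least $1-\delta$,*
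$$\mathrm{Reg}=\widetilde O\Big(\min\{d^3/\Delta_{\min},\sqrt{d^3T}\}+dC\Big).$$

Here task $k$ collects samples whose elliptical uncertainty is about $2^{-k}$. The construction and proof are in Appendix D. For $H=1$, which is the linear contextual bandit with adversarial finite action sets, the proof gives $d^2$ in place of $d^3$.

**Realized corruption.** Theorems 2 and 3 hold with the realized sum $\sum_tc_t$ in place of $C$, with failure probability $m\delta$. For each $\ell$, modify the adversary to stop corrupting just before its total would exceed $2^\ell$. The modified instance is $2^\ell$-corrupted, and it agrees with the original on runs whose total is at most $2^\ell$. A union bound over $\ell$ gives the claim.

**Corrupted objective.** Suppose the adversary fixes a corrupted MDP at the start of each episode. Every policy's value then changes by at most $2Hc_t$. Measuring regret in the corrupted MDPs therefore adds at most $4HC$.

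**What we have not optimized.** The powers of $H$ and of the logarithms are large. The terms $S^2A$ and $SA\cdot C$ also appear in the known-$C$ base algorithm of [WDZ22], but we do not claim that their dependence on $S$ and $A$ is optimal.

## A Supplementary material on Section 3.1

We use two standard facts.

**Lemma 5.** *Let $(\mathcal F_t)$ be a filtration, let $W_t\in[0,1]$ be $\mathcal F_{t+1}$-measurable, and put $\overline W_t=\mathbb E[W_t\mid\mathcal F_t]$. Fix $\lambda\in(0,1]$ and $x>0$. Each of the following holds for all $n$ simultaneously with probability at least $1-e^{-x}$:*
$$\sum_{t\le n}W_t\le(1+\lambda)\sum_{t\le n}\overline W_t+\frac x\lambda,\qquad\qquad\sum_{t\le n}W_t\ge(1-\lambda)\sum_{t\le n}\overline W_t-\frac x\lambda.$$

*Proof.* For $\zeta=\pm\lambda$, convexity gives
$$\mathbb E[e^{\zeta W_t}\mid\mathcal F_t]\le1+(e^\zeta-1)\overline W_t\le e^{(\zeta+\lambda^2)\overline W_t}.$$
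Apply Ville's inequality to the supermartingale $\exp\sum_{t\le n}(\zeta W_t-(\zeta+\lambda^2)\overline W_t)$. ∎

**Lemma 6.** *Condition on the tickets of episode $t$ and the history up to arrival at $s_h$. The law of the remaining states is within total variation distance $Hc_t$ of their law under $\pi_t$ in the nominal MDP.*

*Proof.* Couple the two processes step by step. While they agree, they play the same pair, and they separate with probability at most $c_t$ at each step. ∎

**Proof of Lemma 1.** The tickets are independent of the past and of $c_t$. The probability that $(\ell,j)$ owns an episode is $q_{\ell,j}\le Hp_{\ell,j}\le\theta_j2^{-\ell}/2$. For a safe layer, therefore,
$$\sum_tc_t\,q_{\ell,j}\le\theta_j/2.\tag{1}$$
Apply Lemma 5 to $c_t\mathbf 1[(\ell,j)\text{ owns }t]$ with $\lambda=1$ and $x=L$, and take a union bound. ∎

**Proof of Theorem 1.** In Steps 1–3, fix an episode $t$ in which the safe reports are sound. Condition on the past, $s_1^t$ and $c_t$. Let $\mathbb E^\circ$ denote expectation over the tickets and a trajectory of $\pi_t$ in the *nominal* MDP. Put $\rho_t=\mathbb E^\circ\sum_h\Delta(z_h)$. Let $Y^t_{\ell,j}$ be the $\mathbb E^\circ$-expected credit of $(\ell,j)$ in this episode.

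**Step 1: demand is bounded by obtainable credit.** For safe $\ell$, define backward over the steps
$$g^\ell_j(s)=\mathbf 1[u^\ell_j(s)>0]\,\big(b^\ell_j(s)+P_{s,\pi^\ell(s)}\,g^\ell_j\big).$$
This is the nominal expected credit from following $\pi^\ell$ until the demand of $j$ first vanishes. By (S3) and induction, for $s\in\mathcal S_h$,
$$u^\ell_j(s)\le\gamma^{5(H-h+1)}g^\ell_j(s)\le150\,g^\ell_j(s).\tag{2}$$

**Step 2: the race collects this credit.** The event that no ticket is drawn after step $h$ has probability at least $1/2$ and is independent of $(X_h,s_h)$. If it occurs and $X_h=(\ell,j)$, then $(\ell,j)$ is the owner. Its conditional expected credit is then at least $g^\ell_j(s_h)$. Hence, for each $h$,
$$\mathbb E^\circ\big[\mathbf 1[X_h=(\ell,j)]\,g^\ell_j(s_h)\big]\le2Y^t_{\ell,j}.\tag{3}$$
Next consider the event that $(\ell,j)$ is drawn at step $h$ and no ticket is drawn later. It has probability at least $p_{\ell,j}/2$ and is independent of $s_h$. These events are disjoint for different $h$, so
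$$\sum_h\mathbb E^\circ g^\ell_j(s_h)\le2Y^t_{\ell,j}/p_{\ell,j}.\tag{4}$$

**Step 3: charging the gaps.** Suppose $\Delta(z_h)\ge\eta$. There are two cases.

In the first, $X_h=(\ell,j)$ with $\ell$ safe and $u^\ell_j(s_h)>0$. Then (S1) and (S2) give $\eta\le\Delta(z_h)\le8HJu^\ell_j(s_h)$. In particular, $j\in\mathcal J_\eta$.

Otherwise, the action comes from layer $0$ or from an unsafe layer. By nesting, it belongs to $\mathcal A^{\ell^\star}(s_h)$, so $\eta\le\Delta(z_h)\le4|u^{\ell^\star}(s_h)|$. By (S2), every nonzero coordinate of $u^{\ell^\star}(s_h)$ has its index in $\mathcal J_\eta$.

Combining the two cases with (2),
$$\Delta(z_h)\mathbf 1[\Delta(z_h)\ge\eta]\le1200HJ\sum_{\ell\ge\ell^\star}\sum_{j\in\mathcal J_\eta}\mathbf 1[X_h=(\ell,j)]\,g^\ell_j(s_h)+600\sum_{j\in\mathcal J_\eta}g^{\ell^\star}_j(s_h).$$
Sum over $h$ and take expectations. Use (3), (4) and $1/p_{\ell^\star,j}\le2HJm(1+2^{\ell^\star}/\theta_j)$. Gaps below $\eta$ contribute at most $H\eta$, and nothing if $\eta\le\Delta_{\min}$. Thus
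$$\rho_t\le4800H^2Jm\Bigg[\sum_{\ell\ge\ell^\star}\sum_{j\in\mathcal J_\eta}Y^t_{\ell,j}+2^{\ell^\star}\sum_j\frac{Y^t_{\ell^\star,j}}{\theta_j}\Bigg]+H\eta\,\mathbf 1[\eta>\Delta_{\min}].\tag{5}$$

**Step 4: passing to the actual run.** Given the tickets, the credit of $(\ell,j)$ is a function of the state sequence with values in $[0,H]$. It is zero unless $(\ell,j)$ is the owner. By Lemma 6, its actual conditional mean differs from $Y^t_{\ell,j}$ by at most $q_{\ell,j}H^2c_t$.

Apply the second inequality of Lemma 5 to the credit divided by $H$, with $\lambda=1/2$ and $x=L$. Together with (1), this gives, for all safe $\ell$ and all $j$,
$$\sum_tY^t_{\ell,j}\le2\Phi_{\ell,j}+4HL+H^2\theta_j,\tag{6}$$
except with probability $mJe^{-L}$.

The regret of episode $t$ lies in $[0,1]$ and has conditional mean $\rho_t$. Lemma 5 therefore gives $\mathrm{Reg}\le2\sum_t\rho_t+L$, except with probability $e^{-L}$. None of these events depends on $\eta$. Sum (5) over $t$ and substitute (6), using $\theta_j\ge1$ and $2^{\ell^\star}\le2(C+1)$. ∎

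## B Supplementary material on Sections 3.2 and 3.3

We repeatedly use $\gamma(1-\frac1{2H})\ge1$.

**Proof of Lemma 2.** (a) For an optimal action $a^\star$ and any $a'$,
$$\widehat Q(s,a^\star)+\mathrm{wd}(s,a^\star)\ge V^\star(s)\ge\widehat Q(s,a')-\mathrm{wd}(s,a').$$
So $a^\star$ is active. The maxima of $\widehat Q$ and $Q^\star$ over the active set differ by at most $w(s)$, and clipping does not increase this error. For active $a$, the elimination rule gives $\widehat Q(s,a^\star)-\widehat Q(s,a)\le2w(s)$. Hence $\Delta(s,a)\le4w(s)$.

(b) The deleted coordinates sum to at most $|U|/(2H)$, so $|u|\ge\gamma^2(1-\frac1{2H})|U|\ge\gamma|U|$. Each surviving coordinate of $u$ is at least $\gamma^2|U|/(2HJ)\ge|u|/(2HJ)$. ∎

**Proof of Lemma 3.** Since $\widehat P_z$ has mass at most one, backward induction gives, on $\mathcal S_h$,
$$u_k\le\gamma^{3(H-h+1)}\varepsilon_k\quad(k\ge1),\qquad u_0\le(H-h+1)\gamma^{3(H-h+1)}.$$
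The caps follow from $e^3<21$.

**Step 1: the good event.** We take the event of Lemma 1 together with two families of applications of Lemma 5. In both, we condition on the history at the relevant step, just before its outcome is drawn. This history determines whether a sample will be recorded. We set $W_t=0$ if none is.

First, fix a layer, a pair $z$ and a set $E\subseteq\mathcal S$. Let $W_t$ indicate that a next state in $E$ is recorded for $z$. Use both inequalities with $\lambda=1/(2H)$ and $x=S+L$.

Second, fix a layer, a pair $z$ and a level $k$. Let $W_t$ be half the return recorded for $z$ at that level. Use both inequalities with $\lambda=\sqrt{L/N_k}$ and $x=L$. The average of a completed batch is then within $4\sqrt{L/N_k}$ of the average of its conditional means.

Since $2^Se^{-S}\le1$, the total failure probability is at most $(mJ+2mSA+2mSAK)e^{-L}\le3mJSAe^{-L}$. From now on we work on the good event and consider only safe layers.

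**Step 2: the coarse model.** Suppose $\mu(z)<1$, and let $n=n(z)\ge1$. The conditional probabilities of $E$ at the $n$ recorded samples sum to within $\Gamma_{\ell,0}\le S+L$ of $nP_z(E)$. Step 1 gives
$$\widehat P_z(E)\le\gamma P_z(E)+\frac{5H(S+L)}n,\qquad P_z(E)\le\gamma\widehat P_z(E)+\frac{5H(S+L)}n.$$
The additive term is at most $10H(S+L)/(n+1)=\mu(z)/B$. Integrating over level sets shows that every $f:\mathcal S\to[0,1]$ satisfies
$$\widehat P_zf\le\gamma P_zf+\mu(z)/B,\qquad P_zf\le\gamma\widehat P_zf+\mu(z).\tag{7}$$
Both inequalities also hold when $\mu(z)=1$, since then $\widehat P_z=0$.

**Step 3: valid widths imply soundness.** Suppose $|\widehat Q-Q^\star|\le\mathrm{wd}$ in all safe layers at the start of an episode. Every layer above a safe layer is safe. By downward induction on $\ell$, Lemma 2(a) applies in all of them. In particular, the active action at a decided state is optimal.

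Fix a safe layer and write $z=(s,\pi^\ell(s))$. Define $\psi(s)=w(s)$ at undecided states and $\psi(s)=P_z\psi$ at decided states. This function has values in $[0,1]$. We claim that
$$|F(s)|\ge P_z\psi\qquad\text{and}\qquad|u(s)|\ge\psi(s).\tag{8}$$
Assume the second inequality at the next step. By (7),
$$|F(s)|=\gamma\widehat P_z|u|+\mu(z)\ge\gamma\widehat P_z\psi+\mu(z)\ge P_z\psi.$$
If $s$ is decided, then $|u(s)|\ge|F(s)|\ge\psi(s)$. If $s$ is undecided, then $|U(s)|\ge w(s)/\gamma$ whether or not it is ready, so Lemma 2(b) gives $|u(s)|\ge w(s)$. This proves (8).

Property (S1) now follows from Lemma 2(a), and (S2) from Lemma 2(b).

Property (S3) is immediate if $s$ is ready or $u_j(s)=0$. Otherwise $U(s)=F(s)$ and $\mu(z)\le|U(s)|\le2HJ\,U_j(s)$. Applying (7) to $u_j/(21H)$,
$$U_j(s)\le b_j(s)+\gamma^2P_zu_j+\frac{42H\mu(z)}B\le b_j(s)+\gamma^2P_zu_j+\frac{U_j(s)}{2H}.$$
Thus $U_j(s)\le\gamma^3(b_j(s)+P_zu_j)$. Multiplying by $\gamma^2$ gives (S3).

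**Step 4: widths remain valid.** We use induction on episodes. The initial widths are valid because $\varepsilon_1=1$.

Consider a return recorded for $z$ at level $k$, in an episode $t$ that began with valid widths. Its state was ready, so (8) gives $P_z\psi\le\varepsilon_k/\gamma$. No later ticket was drawn, so every subsequent action came from $\pi^\ell$ or $\pi^0$. At a decided state of layer $\ell$, both choose its unique active action, which is optimal.

In the nominal MDP, the return would therefore have mean exactly $Q^\star(z)$ if $\widehat V(s_{h'})$ were replaced by $V^\star(s_{h'})$. This replacement changes the mean by at most $\mathbb E\,w(s_{h'})=P_z\psi\le\varepsilon_k/\gamma$.

Corruption changes the mean by at most a further $3Hc_t$. Indeed, whether $r_i$ enters the return is determined before $r_i$ is drawn, so replacing each $r_i$ by $r(z_i)$ costs at most $Hc_t$. What remains is a function of the states with values in $[0,2]$, and Lemma 6 applies.

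By Step 1 and $\Gamma_{\ell,k}\le\theta_k+L\le2L/\varepsilon_k$, a completed batch has error at most
$$\frac{\varepsilon_k}\gamma+\frac{6HL}{\varepsilon_kN_k}+4\sqrt{\frac L{N_k}}\le\frac{\varepsilon_k}\gamma+\frac{\varepsilon_k}{5H}\le\frac{\varepsilon_k}{\sqrt\gamma}=\varepsilon_{k+1}.$$
The last inequality uses $\sqrt\gamma-1\ge0.4/H$ and $\gamma\le2$. This completes the induction. ∎

**Proof of Lemma 4.** The $n$th transition recorded for a pair earns at most $D/n$. Hence $\Phi_{\ell,0}\le SAD(1+\ln T)=\widetilde O(S^2A)$.

Let $Z_k$ be the set of pairs for which layer $\ell$ ever records a return at level $k$. Each has at most $N_k$ such returns, and each return earns $\varepsilon_k$. Therefore
$$\Phi_{\ell,k}\le N_k\varepsilon_k|Z_k|\le1601H^2L\,\theta_k|Z_k|.$$
The first bound follows from $|Z_k|\le SA$.

When a return is recorded at level $k$, its state is undecided and has $w(s)=\varepsilon_k$. So it has at least two active actions, all with gap at most $4\varepsilon_k$. Let $Z_k'=\{z:0<\Delta(z)\le4\varepsilon_k\}$. A pair in $Z_k\setminus Z_{\rm mul}$ either belongs to $Z_k'$ or is the unique optimal pair at a state that has a pair in $Z_k'$. Consequently,
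$$\theta_k|Z_k|\le\theta_k|Z_{\rm mul}|+\frac{2|Z_k'|}{\varepsilon_k}\le\theta_k|Z_{\rm mul}|+8\sum_{z:\Delta(z)>0}\frac1{\Delta(z)}.\qquad∎$$

**Proof of Theorem 2.** The events of Theorem 1 and Lemma 3 hold together with probability at least $1-5mJSAe^{-L}=1-\delta$.

By Lemma 4, $\Phi_{\ell^\star,j}/\theta_j=\widetilde O(SA)$ for every $j$, including $j=0$. The term containing $C+1$ in Theorem 1 is thus $\widetilde O(SA(C+1))$. In the first sum, task $0$ contributes $\widetilde O(S^2A)$. Every other task $k\in\mathcal J_\eta$ has $\theta_k\le168HJ/\eta$.

For $\eta=\Delta_{\min}$, these other tasks contribute $\widetilde O(\mathsf G)$, by Lemma 4 and $1/\Delta_{\min}\le\mathsf G$. The term in $\eta T$ vanishes. For $\eta=\sqrt{SA/T}$, they contribute $\widetilde O(SA/\eta)$. Both this and $H\eta T$ are $\widetilde O(\sqrt{SAT})$.

Finally, each report requires one backward pass with $J$ coordinates per state, so the running time is polynomial. ∎

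## C Supplementary material on Section 4

**Proof of Proposition 1.** The two initial actions pay zero and lead deterministically to $x$ and $y$, respectively. All actions at $x$ pay $1/4$. All actions at $y$ pay $0$ in the first MDP and $1/2$ in the second.

In the first MDP, the algorithm visits $y$ at most $\lfloor4R\rfloor$ times with probability at least $1/2$. In the second, let the adversary set $c_t=1$ and report reward zero on the first $\lfloor4R\rfloor$ visits to $y$. With the same internal randomness, the two runs coincide on the preceding event. The regret in the second MDP is then at least $(T-4R)/4$. ∎

## D Supplementary material on Section 5

We use the following published bound.

**Lemma 7** ([APS11, Theorem 1]). *Let $\phi_i\in\mathbb R^d$ be predictable, and let $\chi_i$ be adapted and conditionally $1$-sub-Gaussian with mean zero. Put $\Lambda_n=I+\sum_{i\le n}\phi_i\phi_i^\top$. For $x>0$, with probability at least $1-e^{-x}$, all $n$ satisfy*
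$$\Big\|\sum_{i\le n}\phi_i\chi_i\Big\|^2_{\Lambda_n^{-1}}\le2x+\ln\det\Lambda_n.$$

**Parameters.** The tasks are $k=0,\dots,K$, where $K=\lceil\log_2T\rceil$ and $J=K+1$. Set
$$L=\ln(5mJH/\delta),\qquad\nu=\frac{4^{-K}}{8d},\qquad\kappa=m\big(d^2+(J+1)d\big)\ln(19HT/\nu),$$
$$\beta=\sqrt d+\sqrt{2\kappa+2L+d\ln(1+T)}+4L=\widetilde O(d),$$
$$\varepsilon_k=\min\{1,\ 200H^3J^2\beta2^{-k}\},\qquad\theta_k=\beta2^k,\qquad\bar u_k=8H\varepsilon_k.$$

**Levels.** For each step $h$, a layer keeps one list of samples $(\phi_i,r_i,s_i')$, shared by its tasks. Let $\Lambda=I+\sum_i\phi_i\phi_i^\top$ and $\sigma(z)=\|\phi(z)\|_{\Lambda^{-1}}$. Let $M$ be $\Lambda^{-1}$ with each entry rounded to the nearest multiple of $\nu$.

The level $k(z)$ is the largest $k\in\{0,\dots,K\}$ with $\phi(z)^\top M\phi(z)\le4^{-k}$, or $0$ if there is none. Rounding changes the quadratic form by at most $d\nu=4^{-K}/8$, and $\sigma\le1$. Hence
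$$\sigma(z)\le2^{1-k(z)},\qquad\text{and}\qquad\sigma(z)^2\ge4^{-k(z)}/8\ \text{ if }k(z)<K.\tag{9}$$

**Reports.** Go backward over $h$. Consider the $J+1$ targets $y_i=r_i+\widehat V(s_i')$ and $y_i=u_j(s_i')$, one for each $j$. For each target, compute $\Lambda^{-1}\sum_i\phi_iy_i$ and round its entries to the nearest multiples of $\nu$. The *prediction* at $z$ is the inner product of this vector with $\phi(z)$.

Let $\widehat Q(z)$ be the prediction for the first target. Let $F_j(z)$ be the prediction for $u_j$, clipped to $[0,(H-h)\gamma^{2(H-h)}\varepsilon_j]$. If $\varepsilon_{k(z)}=1$, instead set $\widehat Q(z)=0$ and $F(z)=0$. Put
$$U(z)=\varepsilon_{k(z)}\mathbf e_{k(z)}+F(z),\qquad\mathrm{wd}(z)=|U(z)|.$$
Apply elimination. With $z=(s,\pi^\ell(s))$, report $b(s)=\varepsilon_{k(z)}\mathbf e_{k(z)}$ and $u(s)=\mathrm{prune}(U(z))$.

Task $k$ thus records only pairs whose level is $k$ at the time. On $\mathcal S_h$ we have $u_j\le(H-h+1)\gamma^{2(H-h+1)}\varepsilon_j\le8H\varepsilon_j$. So the caps hold, and the clipping interval for $F_j(z)$ contains $P_zu_j$. Reports need to be evaluated only at stored states and along the current trajectory, which gives the stated running time.

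**Proof of Theorem 3.**

**Step 1: prediction error.** The functions $\widehat V$ and $u_j$ at step $h+1$ of layer $\ell$ are determined by the rounded matrices and vectors at that step in layers $\ell,\dots,m-1$. These comprise at most $m(d^2+(J+1)d)$ multiples of $\nu$, each of magnitude at most $9HT$. There are therefore at most $e^\kappa$ configurations.

Fix a configuration and a target, and divide the target by $8H$ so that it lies in $[0,1]$. It can be written as
$$y_i=\langle\phi_i,\xi\rangle+\zeta_i+\chi_i.$$
Here $\|\xi\|\le\sqrt d$, the bias $|\zeta_i|$ is at most the value $c_t$ of the sample's episode, and $\chi_i$ is conditionally centered and $1$-sub-Gaussian.

Apply Lemma 7 with $x=\kappa+L$ to all layers, steps, configurations and targets. The total failure probability is at most $mH(J+1)e^{-L}$. Including the events of Lemma 1 and Theorem 1, it is at most $5mJHe^{-L}=\delta$. We work on the intersection of these events.

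In a safe layer, $\|\phi_i\|_{\Lambda^{-1}}$ can only decrease after sample $i$ is recorded. By (9) and Lemma 1,
$$\sum_i|\zeta_i|\,\|\phi_i\|_{\Lambda^{-1}}\le\sum_k2^{1-k}(\theta_k+L)\le2J\beta+4L.$$
Also, $\ln\det\Lambda\le d\ln(1+T)$ and
$$\Lambda^{-1}\sum_i\phi_iy_i-\xi=\Lambda^{-1}\Big(-\xi+\sum_i\phi_i\chi_i+\sum_i\phi_i\zeta_i\Big).$$
By Cauchy–Schwarz, the normalized prediction error before rounding is at most $3J\beta\sigma(z)$.

Undo the normalization and add the rounding error $\sqrt d\,\nu\le2^{-K}$. If $k=k(z)$ has $\varepsilon_k<1$, then every prediction at $z$ differs from its nominal mean by at most
$$49HJ\beta2^{-k}\le\frac{\varepsilon_k}{4H^2J}.\tag{10}$$
Clipping preserves this bound.

**Step 2: soundness.** We show $|\widehat Q-Q^\star|\le\mathrm{wd}$ by downward induction on safe layers and on steps. This is immediate when $\varepsilon_{k(z)}=1$. Otherwise, let $k=k(z)$. At the next step, Lemma 2 gives $|\widehat V-V^\star|\le w\le|u|$. By (10),
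$$|\widehat Q(z)-Q^\star(z)|\le\varepsilon_k/4+P_z|u|,\qquad\mathrm{wd}(z)\ge\varepsilon_k+P_z|u|-\varepsilon_k/4.$$
This proves the claim, and Lemma 2 yields (S1) and (S2).

For (S3), let $z=(s,\pi^\ell(s))$ and $k=k(z)$, and suppose $u_j(s)>0$. If $\varepsilon_k=1$, then $U_j(z)=b_j(s)$. Otherwise, (10) and $\varepsilon_k\le|U(z)|\le2HJ\,U_j(z)$ give
$$U_j(z)\le b_j(s)+P_zu_j+\frac{U_j(z)}{2H}.$$
In both cases, $u_j(s)\le\gamma^3(b_j(s)+P_zu_j)$.

**Step 3: total credit.** Each list receives at most one sample per episode. Let $\sigma_i\le1$ be the uncertainty of sample $i$ when it is recorded. The matrix determinant lemma gives
$$\sum_i\sigma_i^2\le2\sum_i\ln(1+\sigma_i^2)=2\ln\det\Lambda\le2d\ln(1+T).$$
By (9), a task $k<K$ adds at most $16d\,4^k\ln(1+T)$ samples to each list. The same bound holds for $k=K$, since $T\le4^K$. Each such sample earns $\varepsilon_k=\widetilde O(\beta2^{-k})$. Hence $\Phi_{\ell,k}=\widetilde O(d\,\theta_k)$.

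**Step 4: the regret.** If $k\in\mathcal J_\eta$, then $\varepsilon_k\ge\eta/(64H^2J)$, so $\theta_k=\widetilde O(\beta^2/\eta)$. Theorem 1 now gives
$$\mathrm{Reg}=\widetilde O\Big(\frac{d\beta^2}\eta+\eta T\,\mathbf 1[\eta>\Delta_{\min}]+d(C+1)\Big).$$
Choose $\eta=\sqrt{d\beta^2/T}$, or $\eta=\Delta_{\min}$ when it is positive. Since $\beta=\widetilde O(d)$, the theorem follows.

When $H=1$, the target functions do not depend on a configuration. We may then take $\kappa=0$, so $\beta=\widetilde O(\sqrt d)$ and $d^3$ improves to $d^2$. ∎
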